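# The Price of Exact Block-coordinate Steps for the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare two cyclic algorithms of Qin, Scheinberg and Goldfarb [9] for the Group Lasso with $J$ groups: BCD-GL, which minimizes exactly over each group, and ISTA-BC, which takes one shrinkage step per group. We ask how much slower the exact algorithm can be when only sweeps are counted. Suppose that ISTA-BC reaches relative accuracy $\epsilon/2\le 1/4$ within $N$ sweeps from each iterate of BCD-GL. We show that BCD-GL then reaches accuracy $\epsilon$ within $O(JN\min\{J,N\}\log(1/\epsilon))$ sweeps. This holds for all data, all penalty parameters and all step-lengths that pass the line-search test. For $J\ge3$ and $2\le N\le 2^J$ we construct instances, with a small penalty parameter, on which this order is attained. In the same range we determine, up to a constant factor, how close to one the norm of a product of $J$ orthogonal projections can be if its $N$-th power vanishes.

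**Keywords** block coordinate descent · Group Lasso · inexact subproblems · line-search · products of projections

## 1 Introduction

Regression variables often come in groups that should enter or leave a model together. The Group Lasso [15] selects among such groups by solving

$$\min_x\ F(x)=\frac12\|Ax-b\|^2+\sum_{j=1}^J h_j(x_j),\qquad h_j(x_j)=\lambda\|x_j\|. \tag{1}$$

Here $x_j$ holds the coefficients of the $j$-th group, $A_j$ denotes the matching columns of $A$, and $\|\cdot\|$ is the Euclidean or the spectral norm.

Qin, Scheinberg and Goldfarb [9] give two algorithms that visit the groups in cyclic order. BCD-GL solves each block subproblem exactly (see also [5]). ISTA-BC takes a single shrinkage step, with a line-search. Their hybrid BCD-HYB uses shrinkage steps only on groups too large to factor cheaply. This design treats an exact step as the better one whenever it is affordable. We ask whether that is so: if exact steps cost nothing extra, how much can be lost by taking them?

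Existing results do not settle this. The bounds in [2][6][7][11] treat each method separately over a class of problems, so they do not compare two methods on one instance. The identity of Xu and Zikatanov [14], extended to composite problems in [16], gives the contraction factor of one sweep, which can be far from the behavior over many sweeps. Sun and Ye [12] prove a gap of order $J^2$ between cyclic and randomized coordinate descent, where the order of the updates changes. In our comparison the order is the same for both methods.

Our main result is stated in terms of

$$\Phi=\Phi(J,N)=JN\min\{J,N\}.$$

If switching to ISTA-BC at any iterate would reach accuracy $\epsilon/2$ in $N$ sweeps, then BCD-GL reaches accuracy $\epsilon\le1/2$ in $O(\Phi\log(1/\epsilon))$ sweeps (Theorem 2). For $J\ge3$ and $2\le N\le2^J$, this order is attained on instances with small $\lambda>0$ (Theorem 3). The worst case is therefore quadratic in $N$ up to $N=J$ and linear from there to $N=2^J$. The $J^2N$ part of the upper bound follows from the standard cost-to-go estimate [6][11]. To our knowledge, the $JN^2$ part and the matching lower bounds are new. We also show that a random order removes the factor $J\min\{J,N\}$ under the corresponding hypothesis, and that BCD-HYB can be much slower than both of the algorithms it combines.

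## 2 Block Coordinate Descent Algorithms

### 2.1 BCD-GL and ISTA-BC

A *sweep* updates the groups $1,\dots,J$ in turn. Let $r=b-Ax$ be the residual. An update replaces $x_j$ by $x_j+d$ and $r$ by $r^+=r-A_jd$. We call it *admissible* if

$$h_j(x_j+d)-h_j(x_j)\le\langle r^+,A_jd\rangle. \tag{2}$$

Equivalently, the update decreases $F$ by at least $\frac12\|A_jd\|^2$.

A BCD-GL update satisfies $A_j^\top r^+\in\partial h_j(x_j+d)$, which implies (2). An ISTA-BC update with step-length $t\le t_0$ satisfies

$$A_j^\top r-d/t\in\partial h_j(x_j+d),\qquad \|A_jd\|^2\le\|d\|^2/t, \tag{3}$$

where the inequality is the line-search test of [9]. Hence the left side of (2) is at most $\langle r,A_jd\rangle-\|d\|^2/t\le\langle r^+,A_jd\rangle$. The updates of BCD-GL, ISTA-BC and BCD-HYB are thus all admissible.

In our examples $t_0=1$ and $\|A_j\|\le1$, so the first trial step $t=1$ is always accepted.

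### 2.2 Comparing the Algorithms on One Instance

Let $x^{(0)},x^{(1)},\dots$ be the BCD-GL iterates after complete sweeps. Let $F^*$ be the optimal value and $\Delta=F(x^{(0)})-F^*>0$. Our hypothesis is the following.

**(H)** Started at any $x^{(k)}$, $k\ge0$, ISTA-BC reaches $F\le F^*+\epsilon\Delta/2$ within $N$ sweeps.

We denote by $S(J,N,\epsilon)$ the largest number of sweeps that BCD-GL needs to reach $F\le F^*+\epsilon\Delta$. The maximum is over all problems (1) with $J$ groups and $\lambda>0$, all starting points, and all step-length rules obeying (3), subject to (H).

It is not enough to assume (H) at $k=0$ alone. Take $A=(1/4,\ 1)$, $b=1$, $\lambda=\epsilon\le1/8$ and $x^{(0)}=0$. After a sweep of either method, $F-F^*=3\epsilon x_1/4$. One ISTA-BC sweep gives $x_1\le1/4$ and hence $F-F^*\le\epsilon\Delta/2$. BCD-GL has $x_1^{(k)}=4(1-\epsilon-3k\epsilon)$ for $k\ge1$ while this is positive, so it needs on the order of $1/\epsilon$ sweeps.

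## 3 Upper Bounds

### 3.1 Convergence Rate Analysis for BCD-GL

Suppose that a BCD-GL sweep decreases $F$ by $G$ and ends at $x$. Let $r_j$ be the residual after its $j$-th update, and put

$$c_j=r_j-r_J\quad(1\le j\le J),\qquad c_0=0,\qquad P=\sum_{j=1}^J\|c_j-c_{j-1}\|.$$

Thus $P$ is the perimeter of the closed polygon with vertices $r_1,\dots,r_J$. This polygon limits what any admissible continuation can achieve. The potential in the proof is adapted from the analysis of Dykstra's algorithm [3], which is dual to exact block descent [13].

**Theorem 1** *If $x'$ is obtained from $x$ by $N$ sweeps of admissible updates, then*

$$F(x)-F(x')\le\min\Big\{\tfrac12N^2P^2,\ 2N\sum_{j=1}^J\|c_j\|^2\Big\}\le4\Phi G. \tag{4}$$

*Proof* Since $A_j^\top r_j\in\partial h_j(x_j)$, the function

$$B(y)=\sum_j\big(h_j(y_j)-h_j(x_j)-\langle r_j,A_j(y_j-x_j)\rangle\big)$$

is nonnegative. Expanding the square in (1) gives

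$$F(y)-F(x)=\sum_j\langle c_j,A_j(y_j-x_j)\rangle+B(y)+\tfrac12\|A(y-x)\|^2. \tag{5}$$

Number the updates leading to $x'$ by $i=1,\dots,NJ$, and extend $c_i$ with period $J$. After update $i$, let $r_J+s_i$ be the residual and $B_i$ the value of $B$, so that $s_0=0$ and $B_0=0$. By (5), the decrease $H=F(x)-F(x')$ satisfies

$$H\le\sum_{i=1}^{NJ}\langle c_i,s_i-s_{i-1}\rangle. \tag{6}$$

Admissibility gives $\sum_i\|s_i-s_{i-1}\|^2\le2H$. The Cauchy–Schwarz inequality in (6) then yields $H\le2N\sum_j\|c_j\|^2$.

For the other bound, (2) gives

$$B_i-B_{i-1}\le\langle s_i-c_i,s_{i-1}-s_i\rangle\le\tfrac12\|s_{i-1}-c_i\|^2-\tfrac12\|s_i-c_i\|^2.$$

Put $E_i=(\|s_i-c_i\|^2+2B_i)^{1/2}$ and $\ell_i=\|c_i-c_{i-1}\|$. Then

$$E_i^2\le\|s_{i-1}-c_i\|^2+2B_{i-1}\le(E_{i-1}+\ell_i)^2,$$

so $\|s_i-c_i\|\le\ell_1+\dots+\ell_i$. Summing (6) by parts and using $c_0=c_{NJ}=0$, we get

$$H\le\sum_i\Big(\langle c_{i-1}-c_i,\,s_{i-1}-c_{i-1}\rangle+\tfrac12\ell_i^2\Big)\le\tfrac12\Big(\sum_i\ell_i\Big)^2=\tfrac12N^2P^2.$$

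Finally, the exact sweep is admissible, so $\sum_{j=2}^J\ell_j^2\le2G$. Also $\ell_1\le\sum_{j=2}^J\ell_j$. Hence $P^2\le8JG$ and $\|c_j\|^2\le2(J-j)G$. The two terms of the minimum in (4) are therefore at most $4JN^2G$ and $2J^2NG$. □

The proof uses nothing about the $h_j$ except convexity.

**Theorem 2** *For all $J,N\ge1$ and $0<\epsilon<1$,*

$$S(J,N,\epsilon)\le\big\lceil(4\Phi+1)\ln(2/\epsilon)\big\rceil.$$

*Proof* Let $\varphi=F^*+\epsilon\Delta/2$. By (H) and (4), for $k\ge1$,

$$F(x^{(k)})-\varphi\le4\Phi\big(F(x^{(k-1)})-F(x^{(k)})\big).$$

Rearranging and iterating gives $F(x^{(k)})-\varphi\le e^{-k/(4\Phi+1)}\Delta$. □

### 3.2 Randomized Coordinate Selection

The experiments in [9] found no benefit in choosing the groups uniformly at random. That choice does, however, limit the slowdown. The argument follows [10].

**Proposition 1** *Suppose that exact updates are made on groups drawn independently and uniformly. Assume that from every point this process can reach, ISTA-BC attains $F\le\varphi=F^*+\epsilon\Delta/2$ within $N$ sweeps. Then $\mathbb E F\le F^*+\epsilon\Delta$ after $J\lceil4N\ln(2/\epsilon)\rceil$ updates.*

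*Proof* Let ISTA-BC lead from $x$ to $x+d$, with decrease $H\ge F(x)-\varphi$. Admissibility gives $\sum_j\|A_jd_j\|^2\le2NH$. Consider the $J$ changes in $F$ obtained by moving one group at a time from $x$ by $\theta d_j$, where $\theta=1/(2N)$. By convexity their sum is at most $-\theta H+\theta^2NH=-H/(4N)$. Exact updates do at least as well. Each random update therefore multiplies $\mathbb E(F-\varphi)_+$ by at most $1-1/(4NJ)$. □

## 4 Instances on Which Exact Steps Are Slower

We first take $\lambda=0$ and pass to $\lambda>0$ in Section 4.5. An exact update then projects the residual onto $\ker A_j^\top$, while an ISTA-BC update with $t=1$ multiplies it by $I-A_jA_j^\top$. All projections below are orthogonal.

### 4.1 From Projections to Groups

**Lemma 1** *Let $T=\Pi_M\cdots\Pi_1$ be a product of projections on $\mathbb R^n$. Let $v$ be a unit vector with $\sigma=\|Tv\|>0$, and let $0<\delta<1$. There is a problem (1) with $\lambda=0$, $n+1$ rows and at most $2M$ groups, each of norm one and full column rank, such that:*

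1. *BCD-GL started at $0$ has $F(x^{(k)})=\sigma^{4k}F(0)$.*
2. *An ISTA-BC sweep multiplies every residual by $WT\oplus0$, where $\|W\|\le1$ and $\|W-I\|\le M\delta$.*

*Proof* Add a coordinate $e_0$ and set $b=v$. The first $M$ groups are $[Q_i,e_0]$, where the columns of $Q_i$ form an orthonormal basis of $\ker\Pi_i$. On these groups both algorithms apply $\Pi_i\oplus0$.

Let $v_0=v$ and $v_i=\Pi_iv_{i-1}$. For $i=M,\dots,1$, whenever $v_i\ne v_{i-1}$, append the *weak* group $[\sqrt\delta\,a_i,e_0]$. Here $a_i$ is a unit vector in $\operatorname{span}\{v_{i-1},v_i\}$ orthogonal to $v_{i-1}$. On this group ISTA-BC applies $(I-\delta a_ia_i^\top)\oplus0$, which proves the second claim. BCD-GL applies $(I-a_ia_i^\top)\oplus0$, which maps $v_i$ to $(\|v_i\|^2/\|v_{i-1}\|^2)v_{i-1}$. An exact sweep therefore maps $v$ to $\sigma^2v$. □

### 4.2 An Example with Four Observations

We use the classical device of rotating a vector by many projections. A *$p$-step turn* of $w$ through an angle $\theta$, in a plane containing $w$, consists of $p$ projections. The $i$-th projects the plane onto the line at angle $i\theta/p$ from $w$ and fixes the orthogonal complement of the plane. The turn rotates $w$ and scales it by $\cos^p(\theta/p)$.

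Let $p\ge2$, $q=\cos^{2p}(\pi/2p)$, $\alpha=\arcsin\frac{1-q}{1+q}$ and $\sigma=\cos^p(\alpha/p)$, so that $q\le\sigma\le1$. In $\mathbb R^3$, let $e_1',e_2'$ be $e_1,e_2$ rotated through $\alpha$ in their plane. Let $T$ consist of three $p$-step turns: $e_2$ to $e_3$, then $e_1$ to $e_1'$, then $e_3$ to $e_2'$.

The range of $T$ is $\operatorname{span}\{e_1,e_2\}$, and $Te_1=\sigma e_1'$, $Te_2=qe_2'$. On this plane the characteristic polynomial has discriminant $(\sigma-q)^2-(\sigma+q)^2\sin^2\alpha\le0$. So $T$ has spectral radius $\sqrt{\sigma q}$.

With $v=e_1$, the construction of Lemma 1 gives $J=4p$ groups of size two. The asymptotic residual factor per sweep of ISTA-BC, in the limit $\delta\to0$, and that of BCD-GL are, respectively,

$$\sqrt{\sigma q}=1-\frac{\pi^2+o(1)}{8p},\qquad \sigma^2=1-\frac{\pi^4+o(1)}{64p^3}\qquad(p\to\infty).$$

ISTA-BC is thus faster by a factor of about $J^2/(2\pi^2)$. It nearly ignores the weak groups, so the rotation by $\alpha$ accumulates from sweep to sweep, like momentum. BCD-GL undoes the rotation every time.

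To obtain the factor $\log(1/\epsilon)$ and the full range of $N$, we need a nilpotent $T$. We first determine which matrices are short products of projections.

### 4.3 Factoring a Contraction into Projections

For $D\succ0$ write $\|x\|_D=(x^\top Dx)^{1/2}$. For a square matrix with $\|T\|<1$, define

$$\nu(T)=\max_{x,y\ne0}\frac{|y^\top(I-T)x|}{\|x\|_D\|y\|_D},\qquad D=I-T^\top T.$$

A product of $M$ projections has $\nu(T)\le M$. Indeed, if $x_i$ and $y_i$ are the successive projections of $x$ and $y$, then $y^\top(I-T)x=\sum_i\langle x_{i-1}-x_i,y-y_i\rangle$. The bound follows from the Cauchy–Schwarz inequality, because $\sum_i\|x_{i-1}-x_i\|^2=\|x\|_D^2$ and likewise for $y$. Related necessary conditions appear in [1], and factorizations of strict contractions into projections are studied in [8]. We need the following quantitative converse.

**Lemma 2** *Let $T\in\mathbb R^{n\times n}$, $\|T\|<1$, and $K\ge\max\{1,\nu(T)\}$. Then $T\oplus0$ on $\mathbb R^{6n}$ is a product of at most $200K$ projections.*

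*Proof* We pass from $I$ to $T$ by three symmetric maps, and then factor each of them. Define commuting positive definite matrices by

$$Z=(I+3KD)^{-1/2},\qquad Z_1^2=I-\tfrac13D-Z^2,\qquad Z_2^2=I-\tfrac23D-Z^2(I-D).$$

Since $I-Z^2=3KDZ^2$ and $0\prec D\preceq I$, both $Z_1^2$ and $Z_2^2$ are at least $KDZ^2$. Since $\|D^{-1/2}(I-T)D^{-1/2}\|\le K$, the matrix $Q=Z_1^{-1}Z(I-T)ZZ_2^{-1}$ has norm at most one. Put

$$X_0=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad X_1=\begin{pmatrix}Z\\Z_1\\0\end{pmatrix},\quad X_2=\begin{pmatrix}TZ\\QZ_2\\(I-Q^\top Q)^{1/2}Z_2\end{pmatrix},\quad X_3=\begin{pmatrix}T\\0\\0\end{pmatrix}.$$

Then $X_i^\top X_i=I-\frac i3D$. The products $X_{i-1}^\top X_i$ for $i=1,2,3$ equal $Z$, $Z^2$ and $Z(I-D)$. Each is symmetric and at least $I-4KD$.

Fix $i$, and let $U=X_{i-1}-X_i$ and $\gamma=24K$. It follows that $U^\top U\preceq8KD$, and that

$$\Sigma=U^\top X_{i-1}=\tfrac12\big(\tfrac13D+U^\top U\big)\succeq\tfrac12(1+1/\gamma)U^\top U$$

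is positive definite. The symmetric matrix $W_i=I-U\Sigma^{-1}U^\top$ satisfies $W_iX_{i-1}=X_i$, and its eigenvalues lie in $[-1+2/(\gamma+1),\,1]$.

Let $p=\lceil5(\gamma+1)/2\rceil\le64K$, so that $\cos^p(\pi/p)\ge1-\pi^2/(2p)\ge1-2/(\gamma+1)$. Take an orthonormal eigenbasis of $W_i$. For each eigenvector $w$, work in the plane spanned by $(w,0)$ and $(0,w)$ in $\mathbb R^{3n}\oplus\mathbb R^{3n}$. Project onto the lines at angles $\theta,2\theta,\dots,(p-1)\theta$ from $(w,0)$, and then onto the line of $(w,0)$. This multiplies $(w,0)$ by $\cos^{p-1}\theta\,\cos((p-1)\theta)$.

As $\theta$ runs from $0$ to $\pi/p$, this number passes from $1$ to $-\cos^p(\pi/p)$. We can therefore choose $\theta$ so that it equals the eigenvalue. Taking direct sums over the eigenvectors gives $p$ projections whose product acts as $W_i$ on $\mathbb R^{3n}\oplus0$.

Now project onto the first $n$ coordinates, and then apply these products for $i=1,2,3$. The result is $T\oplus0$, with $3p+1\le200K$ factors. □

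### 4.4 A Nilpotent Matrix with Norm Close to One

The next construction starts from the function $1-(1-z)^\beta$, a standard source of Ritt operators [4]. We apply it to a finite shift, and then change the inner product so that one vector loses almost none of its length.

**Lemma 3** *There is an absolute constant $C_0$ such that, for $J,N\ge C_0$ and $N\le2^J$, some $T\in\mathbb R^{N\times N}$ satisfies*

$$T^N=0,\qquad \|T\|<1,\qquad \nu(T)\le J/400,\qquad 1-\|T\|^2=O(1/\Phi).$$

*Proof* All implied constants are absolute.

*Step 1: a nilpotent Toeplitz matrix.* Let $L=J/2000\ge2$ and $\beta=1-1/L$. Put $f_0(z)=1-(1-z)^\beta$ and $f=(1-1/N)f_0$. On the unit circle, write $1-z=2\cos\psi\,e^{i\psi}$ with $|\psi|\le\pi/2$. By concavity, $(2\cos\psi)^\beta\le2\beta\cos\psi+1-\beta$ and $\cos\beta\psi\ge\beta\cos\psi+1-\beta$. Therefore

$$1-|f_0|^2=|1-f_0|\big(2\cos\beta\psi-(2\cos\psi)^\beta\big)\ge|1-f_0|/L.$$

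It follows that $1-|f|^2\ge1/N$ and $|1-f|\le(L+1)(1-|f|^2)$.

Identify $\mathbb R^N$ with the real polynomials of degree less than $N$, inside $L^2$ of the circle with normalized measure. Let $R$ be the compression of multiplication by $f$. Since $f(0)=0$, the matrix $R$ is strictly lower triangular, so $R^N=0$. With $E=I-R^\top R$ we have $x^\top Ex\ge\int(1-|f|^2)|x|^2$. Hence

$$E\succeq I/N,\qquad |y^\top(I-R)x|\le(L+1)\|x\|_E\|y\|_E. \tag{7}$$

Let $u$ be the unit vector with entries proportional to $\sin(\pi i/(N+1))$, $1\le i\le N$. Then $\int|1-z|^2|u|^2=2-2\cos(\pi/(N+1))\le(\pi/N)^2$. By Jensen's inequality,

$$\|(I-R)u\|,\ \|(I-R)^\top u\|\le(\pi/N)^\beta+1/N\le a/N. \tag{8}$$

Here $a$ is an absolute constant, because $N\le2^J$ bounds $N^{1/L}$. Since $E=(I-R)^\top+R^\top(I-R)$, we also have $\|Eu\|\le2a/N$.

*Step 2: a change of inner product.* Let $\Pi=I-uu^\top$ and $0<\eta\le1$. Define

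$$C=\Pi E\Pi+\eta E,\qquad X=\sum_{k=0}^{N-1}(R^\top)^kCR^k,\qquad T=X^{1/2}RX^{-1/2}.$$

Then $T^N=0$ and $X-R^\top XR=C\succ0$, so $\|T\|<1$. Writing $Y=X(I-R)$, we have

$$\nu(T)=\max_{\|x\|_C,\|y\|_C\le1}|y^\top Yx|,\qquad 1-\|T\|^2\le\frac{u^\top Cu}{u^\top Xu}\le\frac{2a\eta}{N\,u^\top Xu}. \tag{9}$$

*Step 3: the bound on $\nu(T)$.* Write $\Pi E\Pi=E-ug^\top-gu^\top$, where $g=(I-\frac12uu^\top)Eu$ and $\|g\|\le2a/N$. Since $\sum_k(R^\top)^kER^k=I$,

$$X=(1+\eta)I-V-V^\top,\qquad V=\sum_{k=0}^{N-1}(R^\top)^kug^\top R^k.$$

We have $\|V\|\le2a$, and $\|(I-R)^\top V\|\le2a^2/N$ by (8). From $V-R^\top VR=ug^\top$ we get $V(I-R)=ug^\top-(I-R)^\top VR$. Consequently,

$$\|X\|=O(1),\qquad \|Y-(1+\eta)(I-R)\|=O(1/N). \tag{10}$$

Suppose that $\|x\|_C\le1$. By (7), $\|\Pi x\|_E\le1$, $\|\Pi x\|\le\sqrt N$ and $|u^\top x|\le\sqrt{N/\eta}$. The same holds for $y$. We split $y^\top Yx$ using $I=\Pi+uu^\top$.

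- By (7) and (10), $|y^\top\Pi Y\Pi x|\le2L+O(1)$.
- By (8) and (10), $\|Yu\|$ and $\|Y^\top u\|$ are $O(1/N)$. The two mixed terms are therefore $O(\eta^{-1/2})$.
- We have $2u^\top Yu=u^\top Cu+\|(I-R)u\|_X^2=O(\eta/N+1/N^2)$. The last term is therefore $O(1+1/(N\eta))$.

Hence

$$\nu(T)\le J/1000+O\big(\eta^{-1/2}+1/(N\eta)\big).$$

Take $\eta=C_1/(J\min\{J,N\})$. Then $\eta^{-1/2}\le J/\sqrt{C_1}$ and $1/(N\eta)\le J/C_1$, so $\nu(T)\le J/400$ for a large absolute constant $C_1$. Choosing $C_0\ge C_1$ ensures $\eta\le1$.

*Step 4: the bound on $\|T\|$.* Let $\alpha_k=u^\top R^ku$. By (8), $1-a/N\le\alpha_1\le1$ and

$$|\alpha_{k+1}-\alpha_1\alpha_k|=|u^\top(I-R)\Pi R^ku|\le\frac aN\|\Pi R^ku\|.$$

Since $\alpha_0=1$ and $\alpha_N=0$,

$$\alpha_1^N\le\frac aN\sum_{k<N}\|\Pi R^ku\|\le a\Big(\frac1N\sum_{k<N}\|\Pi R^ku\|^2\Big)^{1/2}\le a\,(u^\top Xu)^{1/2},$$

where the last step uses $C\succeq\Pi/N$. For $N\ge2a$ we have $\alpha_1^N\ge4^{-a}$. Thus $u^\top Xu$ is bounded below by a positive absolute constant, and (9) gives $1-\|T\|^2=O(\eta/N)=O(1/\Phi)$. □

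### 4.5 Lower Bound for BCD-GL

**Theorem 3** *There are absolute constants $c,c'>0$ such that, for $J\ge3$, $2\le N\le2^J$ and $0<\epsilon\le1/2$,*

$$c\,JN\min\{J,N\}\ln(1/\epsilon)\ \le\ S(J,N,\epsilon)\ \le\ c'\,JN\min\{J,N\}\ln(1/\epsilon).$$

*The lower bound is attained with $x^{(0)}=0$, $\|A_j\|=1$, unit step-lengths and every sufficiently small $\lambda>0$.*

*Proof* The upper bound is Theorem 2. For the lower bound, we first find a problem with $\lambda=0$ and blocks of norm one and full column rank, with two properties:

(a) BCD-GL started at $0$ has $F(x^{(k)})=\mu^kF(0)$, where $0<\mu<1$ and $\ln(1/\mu)=O(1/\Phi)$.

(b) From any point, $N$ sweeps of ISTA-BC multiply $F$ by at most $\epsilon/4$.

A problem with fewer than $J$ groups is padded with groups $[e_0]$. We enlarge $C_0$ if necessary, so that $\sigma^2\ge1/2$ in the first two cases below.

*Case $J,N\ge C_0$.* Lemmas 3 and 2 give a product $T$ of $M\le J/2$ projections with $T^N=0$, whose norm $\sigma<1$ satisfies $1-\sigma^2=O(1/\Phi)$. Apply Lemma 1 with $\|Tv\|=\sigma$ and $\delta=\sqrt\epsilon/(2NJ)$. Then (a) holds with $\mu=\sigma^4$. Property (b) holds because $\|(WT)^N\|=\|(WT)^N-T^N\|\le NM\delta$.

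*Case $J\ge C_0>N$.* Here $\Phi=O(J)$. In $\mathbb R^2$, let $T$ be the projection onto the line of $e_1$, followed by a turn from $e_1$ to $e_2$ in $\lfloor J/2\rfloor-1$ steps. Then $T^2=0$ and $0<1-\|T\|^2=O(1/J)$. We apply Lemma 1 as before.

*Case $J<C_0$.* Here $\Phi=O(1)$. Let $v_\pm=(\sqrt2,\pm1)/\sqrt3$, and let $a_\pm\in\mathbb R^2$ be unit vectors orthogonal to $v_\pm$. Take the groups $[a_+,e_0]$, $[a_-,e_0]$, $[e_1/\sqrt2,e_0]$, and $b=e_2$. An exact sweep maps $e_2$ to $-e_2/9$, so (a) holds with $\mu=1/81$. Since $v_+^\top\operatorname{diag}(1/2,1)v_-=0$, ISTA-BC annihilates every residual within two sweeps, so (b) holds.

We now pass to $\lambda>0$. Fix $k_0$ with $\mu^{k_0}\le\epsilon/4$. The blocks have full column rank, so both kinds of update are continuous in $\lambda$ and in the current point. Also $F^*\to0$ as $\lambda\to0$, by (a). For all small $\lambda>0$, property (b) therefore gives (H) at every $k\le k_0$. Moreover $F(x^{(k_0)})-F^*<\epsilon\Delta/2$, so (H) holds at later iterates by monotonicity. Finally, for small $\lambda$ we have $F(x^{(k)})-F^*>\epsilon\Delta$ at each of the finitely many $k$ with $\mu^k>\epsilon$. Hence $S(J,N,\epsilon)\ge\ln(1/\epsilon)/\ln(1/\mu)$. □

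The constant $c$ produced by this proof is extremely small. The example of Section 4.2 shows the factor $J^2$ alone with a moderate constant.

## 5 Related Algorithms

### 5.1 The Hybrid Algorithm (BCD-HYB)

In our instances, every group with more than two variables has orthonormal columns. On such a group the exact step and the unit shrinkage step coincide. The lower bound of Theorem 3 therefore applies to BCD-HYB with any size threshold of at least two.

The hybrid can also lose to both of its components. In the problem of Lemma 1, append the group $[\sqrt\delta\,I_n,e_0]$, and pad it with unit columns on new rows until it exceeds the threshold. BCD-GL now solves the problem in one sweep. For ISTA-BC and BCD-HYB, the new group only multiplies the residual in $\mathbb R^n$ by $1-\delta$. In the first two cases of the proof of Theorem 3, with $\delta$ small enough, ISTA-BC still needs at most $N$ sweeps, while BCD-HYB needs $\Omega(\Phi\ln(1/\epsilon))$. These sweep counts persist for small $\lambda>0$ by the same continuity argument.

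### 5.2 Link to Alternating Projections

**Corollary 1** *If $T$ is a product of $J$ orthogonal projections and $\|T^N\|\le1/2$, then*

$$1-\|T\|^2\ge\frac{3}{4(4\Phi+1)}.$$

*For $J\ge3$ and $2\le N\le2^J$, there is such a product with $T^N=0$ and $1-\|T\|^2=O(1/\Phi)$.*

*Proof* Apply Theorem 1 with $\lambda=0$, with the columns of $A_j$ spanning the kernel of the $j$-th projection, and with a unit initial residual $b$. It gives $\|Tb\|^2-1/4\le4\Phi(1-\|Tb\|^2)$, which is the first claim. The products were constructed in the first two cases of the proof of Theorem 3, and are padded with identities. When $J<C_0$ we have $\Phi=O(1)$, and $T=0$ suffices. □

The number $1-\|T\|^2$ is what a one-sweep analysis such as [14] computes. It is also the spectral gap of the symmetric sweep $T^\top T$. In the stated range, Corollary 1 thus gives the exact order by which either can understate the speed of repeated forward sweeps.

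## 6 Conclusion

We have determined how many sweeps exact block minimization can need on a Group Lasso problem that shrinkage steps would finish in $N$ sweeps from each of its iterates. For $J\ge3$ and $2\le N\le2^J$ the answer is of order $JN\min\{J,N\}\log(1/\epsilon)$. The upper bound has no restriction on the data, the penalty parameter or $N$. The matching instances use a small penalty parameter and, for large $J$, some ill-conditioned groups of size two. We have not determined the exact order for $J=2$, for $N>2^J$, or under a bound on the condition numbers of the groups.
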